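# HOW LOOSE A MONOTONE CLUSTERING PLUG-IN MUST BE: SHARP BOUNDS ON WEIGHTED GRAPHS AND THE ROLE OF EVEN MARKOV TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structural entropy, modularity, normalized cut and the map equation are made differentiable by evaluating their formulas on soft module volumes and internal weights. These *plug-ins* can score better than every partition. We show that choosing another formula cannot remove the defect. Consider any objective of the volumes and internal weights of $K$ modules that is *monotone*: at fixed volumes, more internal weight never hurts. Let $\gamma$ be the largest margin by which its plug-in beats all partitions of a weighted graph. If every assortative module of a clustering has cut at least $c$, at total volume one, then the clustering improves on the best uninformative assignment by at most $801\gamma/c^2$, for every $K$. In particular, an exact monotone plug-in has the same optimal value on all connected graphs. The order $c^{-2}$ is optimal for every $K\ge2$. For $K=2$ we also find the constant: as $c\to0$, the largest possible improvement at volume $V$ is $(1+o(1))\gamma I(V)^2/c^2$, where $I$ is the Gaussian isoperimetric profile. Finally, suppose internal weight is measured after $t$ steps of the random walk. A continuous monotone objective with an exact plug-in and a graph-dependent optimum exists if and only if $t$ is even.

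## 1 INTRODUCTION

Many neural clustering methods replace a partition by a row-stochastic matrix and insert its soft volumes and internal weights into a classical objective. LSEnet (Sun et al., 2024) does this for structural entropy (SE), DMoN (Tsitsulin et al., 2023) for modularity and Neuromap (Blöcker et al., 2024) for the map equation.

Anonymous (2027) asked when the minimum of such a plug-in equals the discrete minimum, and examined eight objectives. SE is provably loose. The map equation never gained more than $10^{-3}$ bits in a census of small graphs. One plug-in was proved exact: Markov stability, at even times. This suggests a design problem. Can some formula in the ordinary one-step statistics reward clusters and have an exact plug-in? If not, how close can it come?

We answer both questions for monotone objectives of volumes and internal weights, on weighted graphs. Our contributions:

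1. **A lower bound for the whole class** (§3). Suppose an objective rewards a clustering by $\Delta$, and the assortative modules of that clustering have cuts at least $c$. Then its plug-in is loose by at least $c^2\Delta/801$ (Theorem 1). No continuity or additivity is assumed, and the constant does not depend on $K$.
2. **The sharp constant for two modules** (§4.1). A reward $\Delta$ for a bisection that cuts a fraction $\mu$ of the edge weight forces looseness $\mu^2\Delta$. As $\mu\to0$ it forces $(\frac\pi2-o(1))\mu^2\Delta$ (Theorem 2). We also give a five-node path on which the map equation is loose by more than $0.0199$ bits (Example 1).
3. **A matching objective** (§4.2). Normalizing the cut by the Gaussian isoperimetric profile attains the order $c^{-2}$ for every $K\ge2$, and the optimal constant for $K=2$ (Theorem 3).
4. **A parity law** (§5). At every odd Markov time, each continuous monotone objective that rewards any clustering is loose on a graph with at most $3K-1$ nodes (Theorem 4).

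**In one sentence.** Within this class, looseness is the price of rewarding clusters, and the even time in the exactness theorem of Anonymous (2027) is needed for every continuous formula that does so.

## 2 PRELIMINARIES

A graph is a symmetric nonnegative matrix $A$ with zero diagonal and positive degrees $d=A\mathbf 1$, scaled so that $\sum_i d_i=1$. A column $x\in[0,1]^N$ has volume, internal weight and cut
$$V(x)=d^\top x,\qquad w(x)=x^\top Ax,\qquad c(x)=V(x)-w(x)=x^\top A(\mathbf 1-x).$$
We identify node sets with their indicator columns and write $u(v)=v(1-v)$.

Fix $K\ge2$. A *soft assignment* is a row-stochastic $S\in\mathbb R^{N\times K}$. A *partition* is one with entries in $\{0,1\}$, and its modules may be empty. The *profile* of $S$ lists the volumes $V_k$ and internal weights $w_k$ of its columns. Profiles lie in the compact set $\Omega_K$ of pairs (row sums, diagonal) of symmetric nonnegative $K\times K$ matrices of total mass one.

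Module $k$ is *assortative* if $w_k>V_k^2$, or equivalently $c_k<u(V_k)$. The profile $(V,w')$ *dominates* $(V,w)$ if $w'\ge w$.

**Definition 1 (monotone objective).** An objective is a bounded function $F:\Omega_K\to\mathbb R$, to be minimized. Its plug-in evaluates $F$ at the profile of $S$. It is *monotone* if $F(P')\le F(P)$ whenever $P'$ dominates $P$.

The following objectives are monotone. Terms that do not depend on $S$ are omitted, and $q=\sum_kc_k$.

| objective | $F$ |
|---|---|
| two-level SE | $\sum_kw_k\log_2V_k$ |
| negated modularity | $-\sum_k(w_k-V_k^2)$ |
| normalized cut | $\sum_kc_k/V_k$, with $0/0=1$ |
| map equation | $q\log_2q-2\sum_kc_k\log_2c_k+\sum_k(V_k+c_k)\log_2(V_k+c_k)$ |

For the last row, $\partial F/\partial c_k=\log_2\big(q(V_k+c_k)/c_k^2\big)\ge0$. All but normalized cut are continuous.

If every row of $S$ equals $V$, the profile is $(V,(V_k^2)_k)$ on every graph. These uninformative assignments are our baseline. Anonymous (2027) uses the uniform one; we take the best.

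**Definition 2 (floor, reward, looseness).** The *floor* is $F_0=\inf_VF(V,(V_k^2)_k)$. The *reward* of a profile is $\Delta(P)=F_0-F(P)$. The *looseness* is
$$\gamma=\sup_{\text{graphs}}\Big(\min_{\text{partitions}}F-\inf_{\text{soft assignments}}F\Big).$$
The plug-in is *exact* if $\gamma=0$.

**Lemma 1 (transfer).** *Let $F$ be monotone. A profile with no assortative module has reward at most $0$. If some soft assignment on a graph dominates $P$, and every partition of that graph has reward at most $D$, then $\Delta(P)\le D+\gamma$.*

*Proof.* In the first case an uninformative profile dominates. In the second, the soft assignment has reward at least $\Delta(P)$ and at most $D+\gamma$. □

## 3 A MONOTONE PLUG-IN THAT REWARDS CLUSTERS IS LOOSE

**Theorem 1 (reward forces looseness).** *Let $F$ be monotone and $c>0$. If every assortative module of $P\in\Omega_K$ has cut at least $c$, then*
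$$\Delta(P)\le 801\,\gamma/c^2 .$$
*This holds even if $\gamma$ is computed only over connected graphs with at most $3K$ nodes.*

**Corollary 1.** *If a monotone objective has an exact plug-in, its optimal value is $F_0$ on every connected graph.*

*Proof.* On a connected graph every column with $0<V(x)<1$ has positive cut. By Theorem 1 no assignment scores below $F_0$. Identical rows approach $F_0$, so the soft infimum is $F_0$, and exactness gives the claim. □

To prove the theorem we imitate $P$ softly on a graph whose partitions are all slightly less clustered. We then imitate those partitions in turn, until no assortative module remains. Each round costs one $\gamma$. To measure progress, fix $0<\varepsilon\le\frac12$ and put
$$\psi_\tau(v)=\varepsilon\,u(v)+(1-\varepsilon)\min\{u(v),\tau\}.$$
This function is symmetric about $\frac12$ and 1-Lipschitz. It equals $u$ once $\tau\ge\frac14$.

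**Lemma 2 (one round).** *Let $0<\tau<\frac14$ and $\delta=\varepsilon\tau^2/(800(1-\varepsilon))$. For every volume vector $V$ there is a connected graph with at most $3K$ nodes on which:*

*(a) some soft assignment has volumes $V_k$ and cuts at most $\psi_\tau(V_k)$;*

*(b) every node set $T$ has $c(T)\ge\psi_{\tau+\delta}(V(T))$.*

*Proof.* Note that $\delta\le\tau/3200$. Modules of volume zero receive zero columns and are ignored.

*Step 1: merging small modules.* Requirement (a) reads
$$w_k\ge V_k^2\big(1+(1-\varepsilon)g(V_k)\big),\qquad g(v)=\max\{0,\ 1/v-1-\tau/v^2\}.$$
Scaling a column preserves $w/V^2$. So if $g(a+a')\ge\max\{g(a),g(a')\}$, we may replace modules of volumes $a,a'$ by one module of volume $v=a+a'$, and split its column proportionally at the end.

Let $a\le a'$ be the two smallest volumes. They can be merged in two cases.

- If $u(a')\le\tau$, then $u(a)\le u(a')$ gives $g(a)=g(a')=0$.
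- If $a'\le3\tau/2$, then $v\le3\tau$, and for $s\in\{a,a'\}$,
$$\Big(\frac1v-\frac\tau{v^2}\Big)-\Big(\frac1s-\frac\tau{s^2}\Big)=\Big(\frac1s-\frac1v\Big)\Big(\frac\tau s+\frac\tau v-1\Big)\ge0 .$$

Merge as long as either case applies. If one module remains, a single edge satisfies (a) and (b). Otherwise every module except possibly the smallest has $V_k>3\tau/2$ and $u(V_k)>\tau$.

Call a module *regular* if $u(V_k)>\tau$ and $V_k\ge9\tau/8$. Number the regular modules $1,\dots,m$, with module $1$ largest. At most one module, written $*$, is not regular. Call it *marginal* if $u(V_*)>\tau$. In that case $b=V_*-\tau$ lies in $(0,\tau/8)$.

*Step 2: cores.* We build a symmetric matrix $B$ whose row sums are the node volumes. Put
$$c_B(x)=x^\top B(\mathbf 1-x)=\sum_{i<j}B_{ij}\big[x_i(1-x_j)+x_j(1-x_i)\big]+\sum_iB_{ii}\,x_i(1-x_i).$$
Begin with one *core* node per module, of volume $V_k$, assigned wholly to that module. Throughout, a core's diagonal entry is its volume minus its off-diagonal row sum.

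If $m\ge2$, join the regular cores in a cycle with edges of weight $\tau/2$, using two parallel edges when $m=2$. If $*$ exists, let $\tau_*=\min\{u(V_*),\tau\}$. Remove weight $\tau_*/2$ from the closing edge $\{m,1\}$, and join $*$ to each of $m$ and $1$ with weight $\tau_*/2$.

If $m=1$, then $u(V_*)=u(V_1)>\tau$, so $*$ is marginal. Join it to core $1$ with weight $\tau$.

Each module now has $B$-cut $\min\{u(V_k),\tau\}$. Every set that separates two regular cores has $B$-cut at least $\tau$, because it cuts the cycle twice and rerouting through $*$ decreases no cut.

*Step 3: connectors.* A *connector* on an edge is a new node. It takes half of its volume from each of the two cores, and has membership $\frac12$ in each of their modules. With $h=\tau/10$, insert the following.

| edge | connector volume | weights to the two cores | diagonal entry | weight removed from the edge |
|---|---|---|---|---|
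| $\{k,k+1\}$, $k<m$ | $h$ | $h/2+4\delta$ to each | $-8\delta$ | $h/2+2\delta$ |
| $\{*,1\}$, if $*$ is marginal | $2b+2\delta$ | $b$ to $*$, and $b+2\delta$ to $1$ | $0$ | $b+\delta$ |

At membership $\frac12$, a connector contributes half of its off-diagonal weight and a quarter of its diagonal entry to $c_B$. This equals the weight removed. Hence all soft volumes and soft $B$-cuts are unchanged.

All off-diagonal entries remain nonnegative, and so do the core diagonals. Indeed, a regular core starts with diagonal at least $\tau/8$ and loses at most $h+4\delta<\tau/8$ to connectors of the first kind. Core $1$ starts above $\tau/2$ and can also afford the further loss $b+2\delta$. A marginal core ends with volume $\tau-\delta$ and diagonal $0$. A non-marginal core $*$ has diagonal $V_*^2$.

*Step 4: hard cuts.* We claim that every node set satisfies
$$c_B(T)\ge\min\{u(V(T)),\ \tau+\delta\}.\tag{1}$$

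Suppose first that $T$ separates two regular cores. Then it separates cores $k$ and $k+1$ for some $k<m$. Compared with Step 2, their connector raises the cut by $2\delta$, on whichever side it lies. The connector on $\{*,1\}$ lowers the cut by at most $\delta$, and no other connector lowers it. So $c_B(T)\ge\tau+\delta$.

Otherwise we may complement $T$ so that it contains no regular core. There are three cases.

- $T$ contains a marginal core and its connector. Then $c_B(T)\ge(\tau-b-\delta)+(b+2\delta)=\tau+\delta$.
- $T$ contains a non-marginal core $*$. Then $c_B(T)\ge u(V_*)+(V(T)-V_*)\ge u(V(T))$.
- In the remaining case $B$ has no positive entry inside $T$, so $c_B(T)\ge V(T)\ge u(V(T))$.

This proves (1).

*Step 5: the graph.* Let $d=B\mathbf 1$ and $A=\varepsilon dd^\top+(1-\varepsilon)B$. The only negative entries of $B$ are the diagonals $-8\delta$, where $A_{ii}=\varepsilon h^2-8\delta(1-\varepsilon)=0$. So $A$ is nonnegative and connected, with degrees $d$. Since $c(x)=\varepsilon u(V(x))+(1-\varepsilon)c_B(x)$, both (a) and (b) hold.

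Finally, replace each loop $A_{ii}>0$ by a pendant leaf, joined to $i$ with weight $A_{ii}/2$ and given the row of $i$. The soft profile is unchanged. If a set separates a leaf from its parent, moving the leaf to the parent's side lowers the cut by the leaf's volume and changes the set's volume by the same amount. As $\psi_{\tau+\delta}$ is 1-Lipschitz, (b) survives. There are at most $K$ cores, $K-1$ connectors and $K+1$ leaves. □

*Proof of Theorem 1.* If $c\ge\frac14$ there is no assortative module, and Lemma 1 applies. Otherwise put $\varepsilon=2c$. Let $D(\tau)$ be the supremum of the reward over profiles with $c_k\ge\psi_\tau(V_k)$ for all $k$. Since $\psi_{c/2}\le\min\{u,c\}$, we have $\Delta(P)\le D(c/2)$.

Lemmas 1 and 2 give $D(\tau)\le0$ for $\tau\ge\frac14$, and $D(\tau)\le D(\tau+\delta)+\gamma$ for $\tau<\frac14$. Each round lowers $1/\tau$ by $\delta/(\tau(\tau+\delta))\ge\varepsilon/801$. Starting from $\tau=c/2$, the number of rounds is therefore at most $\lceil(2/c-4)\,801/\varepsilon\rceil\le801/c^2$. □

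## 4 TIGHTNESS OF THE BOUND

Let $I=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This is the Gaussian isoperimetric profile. It is concave and symmetric, vanishes at $0$ and $1$, and satisfies
$$I(\tfrac12)=(2\pi)^{-1/2},\qquad I''=-1/I\ \text{ on }(0,1).$$

### 4.1 TWO MODULES

For $K=2$ a profile is given by $V=V_1$ and the common cut $c$. Since $u(V)-c=w_1w_2-c^2$, both modules are assortative when $w_1w_2>c^2$, and neither is otherwise.

**Theorem 2.** *Let $K=2$, let $F$ be monotone, and let $0<c<u(V)$. Then:*

*(a) $\Delta(V,c)\le\big\lceil u(V)/c^2-4\big\rceil\,\gamma$;*

*(b) $\Delta(V,c)\le(1+o(1))\,\gamma\,I(V)^2/c^2$ as $I(V)/c\to\infty$, uniformly in $F$.*

*Both hold even if $\gamma$ is computed only over weighted paths with at most five nodes.*

A bisection that cuts a fraction $\mu$ of the edge weight has $V=\frac12$ and $c=\mu/2$. So $\gamma\ge\mu^2\Delta$, and $\gamma\ge(\frac\pi2-o(1))\mu^2\Delta$ as $\mu\to0$. At $\mu=\frac14$, part (a) gives $\gamma\ge\Delta/12$.

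**Lemma 3 (one round on a path).** *Let $\psi\ge0$ be concave and symmetric on $[0,1]$ and positive on $(0,1)$. Call $\psi(V)/c$ the ratio of a profile. Every assortative profile $(V,c)$ with $c>0$ is attained softly on a path with at most five nodes whose assortative partitions all have ratio at most*
$$R'=\frac{\psi(V-c)+\psi(V+c)}{2c}.$$

*Proof.* Represent a profile by the interval $[V-c,V+c]=[w_1,1-w_2]\subseteq[0,1]$. Enlarging the interval within $[0,1]$ cannot raise the ratio. Indeed, extending it to the right by $2\theta$ gives the profile $(V+\theta,c+\theta)$, and
$$\frac{\psi(V+\theta)}{\psi(V)}\le\frac{V+\theta}V\le\frac{c+\theta}c$$
by concavity and $c\le V$. Extension to the left is symmetric.

For $0\le x_0<y<x_1\le1$, take the path on nodes $1,\dots,5$ whose edges carry the fractions $x_0$, $y-x_0$, $x_1-y$, $1-x_1$ of the total weight. End nodes of degree zero are deleted. The column $(1,1,s,0,0)$ has interval
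$$[\,x_0+s(y-x_0),\ \ y+s(x_1-y)\,].\tag{2}$$
An assortative partition has an edge inside each module. Up to swapping labels, its first module is $\{1,2\}$, $\{1,2,5\}$, $\{1,2,3\}$ or $\{2,3\}$. In the first two cases its interval contains $[x_0,y]$. In the last two it contains $[y,x_1]$.

Let $[\alpha,\beta]$ be the target interval, and put $y=\alpha+\psi(\alpha)/R'=\beta-\psi(\beta)/R'$. For $0<s<1$, the interval (2) is $[\alpha,\beta]$ when
$$x_0=y-\frac{y-\alpha}{1-s},\qquad x_1=y+\frac{\beta-y}{s}.$$
The constraints $x_1\le1$ and $x_0\ge0$ say that $\frac{\beta-y}{1-y}\le s\le\frac\alpha y$. This range is nonempty because $(y-\alpha)(\beta-y)\le c^2<\alpha(1-\beta)$. Choose $s$ in it nearest to $\frac12$.

If $s=\frac12$, the intervals $[x_0,y]$ and $[y,x_1]$ are centred at $\alpha$ and $\beta$, and both have ratio $R'$. If $s<\frac12$, then $x_0=0$, so no interval containing $[x_0,y]$ is assortative. Moreover $[y,x_1]$ contains $[y,2\beta-y]$, which has ratio $R'$. The case $s>\frac12$ is symmetric. □

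*Proof of Theorem 2.* (a) Take $\psi=\sqrt u$, and let $R$ be the ratio of the target. Then
$$R'^2\le\frac{u(V-c)+u(V+c)}{2c^2}=R^2-1 .$$
If $R^2\le4$, then $c\ge\sqrt{u(V)}/2\ge u(V)$ and the profile is not assortative. By Lemmas 1 and 3 and induction, $R^2\le4+n$ implies $\Delta\le n\gamma$.

(b) Take $\psi=I$. By Taylor's formula and the convexity of $1/I$,
$$I(V)-\frac{I(V-c)+I(V+c)}2=\int_0^c\frac{c-\theta}2\Big(\frac1{I(V-\theta)}+\frac1{I(V+\theta)}\Big)d\theta\ \ge\ \frac{c^2}{2I(V)} .$$
Hence $R'\le R-1/(2R)$, and the right side increases with $R$. Since $I''<-2$ we have $I\ge u$, so a profile with $R\le1$ is not assortative.

Define positive numbers by $R_0=1$ and $R_{n+1}-1/(2R_{n+1})=R_n$. By induction, $R\le R_n$ implies $\Delta\le n\gamma$. Finally $R_{n+1}^2-R_n^2=1-1/(4R_{n+1}^2)$, so $R_n^2\sim n$. □

**Example 1 (the map equation).** Take $K=2$ and the path with weights $3,2,2,3$. Relative to the one-module code length, the map equation is
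$$F=2c(1-\log_2c)+\sum_k(V_k+c)\log_2(V_k+c).$$
Splitting the middle node equally gives $(V,c)=(0.5,0.1)$ and $F\approx-0.01997$. The assortative partitions have $V\in\{0.4,0.6\}$, $c=0.1$ and $F\approx0.00418$.

Every other partition has $F\ge F_0$, and $F_0=0$. To see the latter, put $c=u(V)$. The inequalities $\ln v\ge1-1/v$ and $\log_2(2-v)\ge1-v$ give
$$F=2c+\sum_k\big[V_k^2\log_2V_k+V_k(2-V_k)\log_2(2-V_k)\big]\ge(4-2\log_2e)\,c\ge0 .$$
So the best partition has one module and value $0$, and the plug-in beats it by more than $0.0199$ bits. The census of Anonymous (2027) found no margin above $10^{-3}$ bits.

### 4.2 THE GAUSSIAN RATIO ATTAINS THE BOUND

**Theorem 3 (a least loose objective).** *Fix $V^\circ\in(0,1)$ and $K\ge2$. As $c^\circ\to0$, there are continuous monotone objectives with $\gamma\le1$ that give reward at least*
$$(1-o(1))\,I(V^\circ)^2/(c^\circ)^2$$
*to every profile containing a module of volume $V^\circ$ and cut $c^\circ$.*

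Applied to profiles with two nonempty modules, this shows that the order $c^{-2}$ in Theorem 1 is optimal for every $K$. It also shows that the constant in Theorem 2(b) is optimal at every volume.

*Proof.* Fix $0<\eta<I(V^\circ)$ and put $J=I-\eta$. For $\zeta>0$ let
$$R(x)=\frac{J(V(x))}{c(x)+\zeta}.$$
Constants in $O(\cdot)$ depend only on $\eta$, and not on $\zeta$ or the graph.

*Claim.* If $r=\max_{x\in[0,1]^N}R(x)$ is large enough in terms of $\eta$, then some node set $T$ has
$$R(T)\ge r-\frac{1+O(1/r)}{2r}.$$

Let $x$ be a maximizer, with volume $V$ and cut $c$. Then $J(V)=r(c+\zeta)>0$, so $I(V)>\eta$ and $c\le1/r$. The column $x$ also minimizes $c(\cdot)-J(V(\cdot))/r$. Let $U=\{i:0<x_i<1\}$, let $D=\sum_{i\in U}d_i$, and put $a_i=(Ax)_i/d_i$.

We first bound $D$. The first-order condition at $i\in U$ is
$$1-2a_i=I'(V)/r=O(1/r).$$
The Hessian has entries $d_id_j/(rI(V))-2A_{ij}$ and is positive semidefinite on $U$. Testing it on the all-ones vector of $U$ gives
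$$\sum_{i,j\in U}A_{ij}\le\frac{D^2}{2rI(V)}=O(D/r).$$

The edges at a node $i\in U$ contribute $d_i[x_i(1-a_i)+(1-x_i)a_i]\ge d_i(\frac12-O(1/r))$ to $c$. Summing over $U$ counts only the edges inside $U$ twice. Hence $D(\frac12-O(1/r))\le c+O(D/r)$, that is,
$$D\le(2+O(1/r))\,c .$$

Now put each node $i$ into $T$ independently with probability $x_i$. Then $\mathbb EV(T)=V$, and $\mathbb Ec(T)=c$ because there are no loops. The volume $V(T)$ stays in an interval of length $D=O(1/r)$ containing $V$, so its variance is at most $D^2/4$. On this interval $J''=-(1+O(1/r))/I(V)$. Therefore
$$\mathbb EJ(V(T))\ \ge\ J(V)-(1+O(1/r))\frac{c^2}{2I(V)}\ \ge\ \Big(r-\frac{1+O(1/r)}{2r}\Big)\,\mathbb E[c(T)+\zeta].$$
The last step uses $c\le c+\zeta\le I(V)/r$. Some outcome satisfies the inequality between the outer terms, which proves the claim.

Choose $r_0=r_0(\eta)$ so large that $r\ge r_0$ yields a set with $R(T)>0$ and $R(T)^2\ge r^2-(1+\eta)$. Enlarge it so that $r_0\ge J(v)/u(v)$ for all $v\in(0,1)$. Define
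$$F=-\frac1{1+\eta}\Big(\max\Big\{r_0,\ \max_k\frac{J(V_k)}{c_k+\zeta}\Big\}\Big)^2 .$$
This objective is continuous and monotone, and its floor is $-r_0^2/(1+\eta)$. On a graph with $r<r_0$ it is constant. On any other graph, the partition into $T$ and its complement is within $1$ of the soft optimum. So $\gamma\le1$.

With $\zeta=(c^\circ)^2$, the reward in question is at least
$$(1-o(1))\,\frac{(I(V^\circ)-\eta)^2}{(1+\eta)(c^\circ)^2}.$$
Let $\eta$ tend to $0$ sufficiently slowly as $c^\circ\to0$. □

## 5 BEYOND ONE STEP OF THE WALK

### 5.1 EXACTNESS AND THE PARITY OF THE MARKOV TIME

The *time-$t$ plug-in* uses $w(x)=x^\top A^{(t)}x$, where $A^{(t)}=\operatorname{diag}(d)\,(\operatorname{diag}(d)^{-1}A)^t$. Partitions are scored with the same matrix. For $F=-\sum_k(w_k-V_k^2)$ this is Markov stability (Delvenne et al., 2010). Proposition 1(b) of Anonymous (2027) states that for even $t$ its soft and hard minima agree on every graph.

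**Theorem 4 (parity law).** *Let $K\ge2$ and let $t$ be odd. If $F$ is continuous and monotone and some profile has positive reward, then its time-$t$ plug-in beats every partition on some weighted complete bipartite graph with at most $3K-1$ nodes.*

*Consequently, for an integer $t\ge1$, there is a continuous monotone objective whose time-$t$ plug-in is exact and whose optimal value depends on the graph if and only if $t$ is even.*

**Lemma 4.** *Let $t$ be odd, let $0<\rho<1$, and let $V$ be a probability vector with $K\ge2$ entries, all positive. There is a weighted complete bipartite graph on $3K-1$ nodes on which, at time $t$:*

*(a) some soft assignment has volumes $V_k$ and $w_k=V_k^2+\rho\,u(V_k)$;*

*(b) every nonempty proper node set has $w(T)<V(T)^2+\rho\,u(V(T))$.*

*Proof.* We design $A^{(t)}$ first and then take a root.

*The $t$-step matrix.* Both sides have cores $1,\dots,K$. The left side also has connectors $j=1,\dots,K-1$. Core $k$ belongs wholly to module $k$, and connector $j$ belongs equally to modules $j$ and $j+1$. Write $S_i$ for these rows. Put $h_j=2^jh$, with $h>0$ small.

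Build a left-by-right matrix $B$, starting from $\operatorname{diag}(V)$ on the cores. For each $j$, join connector $j$ to right cores $j$ and $j+1$ with weight $h_j/2$ each, and subtract $h_j/4$ from the four core entries indexed by $\{j,j+1\}^2$. The column sums remain $V$. Let $p$ be the vector of row sums, and put
$$Q=(1-\rho)\,pV^\top+\rho B,\qquad A^{(t)}=\frac12\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.$$
For small $h$, both $p$ and $Q$ are positive.

A column with left part $x$ and right part $y$ has volume $v=(p^\top x+V^\top y)/2$ and internal weight $w=x^\top Qy$. With $\sigma=p^\top x-V^\top y$,
$$v^2+\rho\,u(v)-w=\frac\rho2\sum_{i,k}B_{ik}\big[x_i(1-y_k)+y_k(1-x_i)\big]+\frac{1-\rho}4\,\sigma^2.\tag{3}$$

Suppose both copies of each core $k$ have the same value $\xi_k\in\{0,1\}$, and let $z_j\in[0,1]$ be the value of connector $j$. The entries introduced for $j$ contribute $0$ to the sum in (3) if $\xi_j\ne\xi_{j+1}$, and $h_j|z_j-\xi_j|$ otherwise. Also
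$$\sigma=\sum_jh_j\Big(z_j-\frac{\xi_j+\xi_{j+1}}2\Big).$$
For each column of $S$, both terms of (3) vanish and $v=V_k$. This gives (a).

For (b), take a nonempty proper set. There are three cases.

- It separates the two copies of a core $k$. The sum in (3) is at least $B_{kk}-\sum_jh_j/2$, which is positive for small $h$.
- It separates no such pair, but $z_j\ne\xi_j=\xi_{j+1}$ for some $j$. The sum is again positive.
- Otherwise $\xi$ is not constant and the sum vanishes. Now $\sigma$ is a nonempty signed sum of distinct numbers $2^{j-1}h$, so $\sigma\ne0$.

In each case (3) is positive.

*The root.* Let $M=\operatorname{diag}(p)^{-1}Q$ and $C=\operatorname{diag}(V)^{-1}Q^\top M$. The matrix $C$ is self-adjoint in the inner product weighted by $V$, with $C\mathbf 1=\mathbf 1$ and $V^\top C=V^\top$. Put $E_s=s\,\mathrm{Id}+(1-s)\mathbf 1V^\top$, so that $E_sE_{s'}=E_{ss'}$.

As $h\to0$, row $i$ of $M$ tends to $S_iE_\rho$, and $C$ tends to $E_{\rho^2}$. So $C$ has positive spectrum for small $h$. Put
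$$M_1=MC^{-a},\qquad a=\frac{t-1}{2t}.$$
Row $i$ of $M_1$ tends to the positive vector $S_iE_{\rho^{1/t}}$. Hence for small $h$ the matrix $Q_1=\operatorname{diag}(p)M_1$ is positive. Its row sums are $p$ and its column sums are $V$.

Take the bipartite graph with weights $Q_1/2$. Its walk moves from left to right by $M_1$. By self-adjointness, its two-step matrix from right to right is
$$\operatorname{diag}(V)^{-1}Q_1^\top M_1=C^{1-2a}=C^{1/t}.$$
Its $t$-step matrix from left to right is therefore $M_1(C^{1/t})^{(t-1)/2}=M$, as required. □

*Proof of Theorem 4.* For $\rho\in[0,1]$ let
$$f(\rho)=\min_VF\big(V,(V_k^2+\rho\,u(V_k))_k\big).$$
These profiles lie in $\Omega_K$, since they come from the matrices $(1-\rho)VV^\top+\rho\operatorname{diag}(V)$. The function $f$ is continuous and $f(0)=F_0$. By monotonicity, $f(1)=\min F<F_0$.

Choose $\ell$ strictly between $f(1)$ and $f(0)$. Let $\rho\in(0,1)$ be least with $f(\rho)\le\ell$, and let $V$ attain $f(\rho)$. At least two entries of $V$ are positive, since otherwise the profile would be uninformative.

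Apply Lemma 4 to the positive entries. A soft assignment attains $f(\rho)\le\ell$. There are finitely many node sets, so for some $\rho'\in[0,\rho)$ they all satisfy $w(T)\le V(T)^2+\rho'u(V(T))$. By monotonicity, every partition has value at least $f(\rho')>\ell$.

For the equivalence, let $t$ be odd and the plug-in exact. By the first part $F\ge F_0$ everywhere, so the optimum is $F_0$ on every graph. For even $t$, Markov stability is exact. Its optimum is $-(1-1/K)$ on $K$ equal disjoint edges. On a triangle it is larger, because that value requires $K$ modules of equal volume and zero cut. □

### 5.2 MONOTONICITY CANNOT BE DROPPED

**Proposition 1.** *For $K=3$ and $t=1$, the continuous objective $F=2V_1V_2-\frac12(c_1+c_2-c_3)$ has an exact plug-in and gives positive reward to some profile.*

*Proof.* The subtracted term equals $S_{\cdot1}^\top AS_{\cdot2}$, which is affine in each row. When mass moves between two labels within one row, $V_1V_2$ is affine or concave. One of the two entries can therefore be sent to zero without raising $F$. Repeating this ends at a partition, so the plug-in is exact.

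Uninformative assignments have $F=V_1V_2$, so $F_0=0$. Two equal disjoint edges, labelled $(1,2)$ and $(3,3)$, give $F=-\frac18$. □

## 6 RELATED WORK

The closest work is Anonymous (2027). From it we take the plug-in framework, the comparison with an uninformative assignment, and the exactness of even-time Markov stability. Its bowtie, whose shared node is split in half, is the model for our connectors. Its results concern individual objectives. We know of no earlier lower bound on looseness that holds for every monotone objective.

Soft modularity was studied by Hollocou et al. (2019). For mutual information, Geiger and Amjad (2016) prove that hard co-clusterings are optimal, and give an example in which a soft pairwise clustering is better than every hard one. Dufour et al. (2026) bound the rounding gap of a relaxed block-model loss by $O(1/N)$.

Exact relaxations of other kinds exist. They include expectations under independent rounding (Karalias and Loukas, 2020), entry-wise concave relaxations (Wang et al., 2022) and total-variation relaxations of balanced cuts (Hein and Setzer, 2011). These are not required to be monotone functions of the profile. The rounding in Proposition 1 is pipage rounding (Ageev and Sviridenko, 2004).

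Impossibility theorems for clustering go back to Kleinberg (2002), and van Laarhoven and Marchiori (2014) give axioms for graph quality functions. Our monotonicity condition resembles their consistency and monotonicity axioms, but holds the volumes fixed. The use of $II''=-1$ in a two-point inequality is due to Bobkov (1997). It guided §4, although no isoperimetric theorem is invoked there.

## 7 LIMITATIONS

(1) The bounds are worst-case and the witnesses are small weighted graphs. They are consistent with the near-hard optima that Anonymous (2027) observed on citation networks. (2) Objectives that use node counts or $S^\top S$ are outside the class. These include DMoN's collapse term, MinCutPool's orthogonality term and Dasgupta's cost. (3) The constant $801$ is not optimized. The sharp constant is established only for $K=2$ and $c\to0$. (4) For odd $t\ge3$ the result is qualitative and assumes continuity. (5) The objective in Theorem 3 depends on the target cut and is flat below a threshold. It certifies sharpness and has not been tested as a training loss.
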